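# Van der Waerden's Bound for Nearly Doubly Stochastic Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A doubly stochastic $n$ by $n$ matrix has permanent at least $n!/n^n$. Scaling algorithms only bring the row and column sums to within some $\alpha$ of 1, and the known general bounds then lose a factor $\exp(-\Theta(n^2\alpha))$. We show that for $\alpha\le 1/(20n)$ the minimum permanent is exactly $(1-\alpha)^n n!/n^n$. For matrices with entries $O(1/n)$, this bound holds up to $\alpha=1/n-Cn^{-3/2}$ for a large constant $C$, and the exponent $3/2$ is optimal. For unrestricted matrices it fails by an exponential factor at $\alpha=0.624/n$. We also show that among row stochastic matrices with column sums $c$, the rank one matrix is the unique minimizer of the permanent whenever $\|c-\vec 1\|_1\le 1/10$. The criterion of Gurvits, Klein and Leake gives a radius of order $n^{-3}$.

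## 1 The Minimum Permanent.

DEFINITION 1.1. A *line* of a matrix is a row or a column. A nonnegative $n$ by $n$ matrix $M$ has *accuracy* $\alpha\in[0,1)$ if all its line sums lie in $[1-\alpha,1+\alpha]$. Let $\mu_n(\alpha)$ be the least value, over such matrices, of

$$\operatorname{per}(M)=\sum_{\sigma\in S_n}\prod_{i=1}^n M_{i,\sigma(i)}. \tag{1.1}$$

Throughout, $n\ge2$, $J_n$ is the matrix with all entries $1/n$, and $w_n=\operatorname{per}(J_n)=n!/n^n$. Egorychev [4] and Falikman [6] proved van der Waerden's conjecture that $\mu_n(0)=w_n$. The only minimizer is $J_n$ [4].

Algorithms need this bound for $\alpha>0$. The usual approach is to find a multiple of a doubly stochastic matrix below $M$, as in Friedland, Li and Schneider [7] and Linial, Samorodnitsky and Wigderson [16]. In this way Huber and Law [13] obtained $\operatorname{per}(M)\ge w_n\exp(-4n^2\alpha)$ for $\alpha\le .79/(2n)$. Accordingly, their perfect sampler for dense matrices scales its input to accuracy $.1n^{-2}$.

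For a row stochastic matrix with column sums $c$, call $f=\frac12\|c-\vec1\|_1$ the *imbalance*. Gurvits and Leake [11] proved that the permanent is at least $(1-f)^nw_n$ when $f<1$. Gurvits, Klein and Leake [10] refined the factor $(1-f)^n$. Both papers bound the effect of exact scaling on the permanent, and at accuracy $\Theta(1/n)$ that effect can really be exponential in $n$. Kwok, Lau and Ramachandran [14] bound it under a spectral gap assumption.

Much less is known about exact minimizers. It is shown in [10] that the rank one matrix is the unique minimizer when $c$ is close enough to $\vec 1$, and that it need not be a minimizer when $c$ is far from $\vec1$. Combined with the bound of [11], the criterion there gives an $\ell_1$ radius of order $n^{-3}$. See [12] for further uniqueness theorems. We know of no earlier radius that is independent of $n$.

This leaves two natural questions.

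1. For which $\alpha$ is the constant matrix $(1-\alpha)J_n$ still the minimizer?
2. Does the permanent itself ever suffer the exponential loss in these bounds?

The answer to both changes at accuracy of order $1/n$.

THEOREM 1.1. *There is an absolute constant $\kappa>0$ with the following property. Let $M$ have accuracy $\alpha$, and suppose that either*

*(a) $\alpha\le 1/(20n)$, or*

*(b) $\alpha<1/n$ and no entry of $M$ exceeds $\kappa(1-n\alpha)^2$.*

*Then*

$$\operatorname{per}(M)\ge(1-\alpha)^n\,\frac{n!}{n^n}, \tag{1.2}$$

*with equality only for $M=(1-\alpha)J_n$.*

Our $\kappa$ is very small, so (b) is an asymptotic statement. It applies to the scaled dense matrices of [13], whose entries are $O(1/n)$. Part (a) comes from an exact result for prescribed column sums.

THEOREM 1.2. *Let $A$ be row stochastic with column sums $c$, where $\|c-\vec1\|_1\le1/10$. Then*

$$\operatorname{per}(A)\ge\frac{n!}{n^n}\prod_{j=1}^n c_j, \tag{1.3}$$

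*with equality only when every row of $A$ equals $c/n$.*

The radius is optimal up to a constant factor, since the permanent can vanish at radius 2 [11]. Both parts of Theorem 1.1 are optimal in the same sense.

THEOREM 1.3. *(a) There is a constant $\theta^*$, with*

$$1/20\le\theta^*\le 2\sqrt{e-2}/e<0.624,$$

*such that $\mu_n(\theta/n)\ge(1-\theta/n)^ne^{-n}$ for all $n$ when $0\le\theta<\theta^*$, while $\limsup\mu_n(\theta/n)^{1/n}<1/e$ when $\theta>\theta^*$.*

*(b) For fixed $\eta\in(0,1/6]$ and all large $n$, there are matrices $M_n$ with accuracy $(1-\eta)/n$ and entries at most $60\eta^2$, such that $\limsup\operatorname{per}(M_n)^{1/n}<1/e$.*

*(c) For odd $n$ and $\alpha\le1/n$, some matrix with accuracy $\alpha$ and entries at most $3/n$ has permanent at most $5\sqrt n\,(1-n\alpha)w_n$.*

The proofs compare two effects of exact scaling. Scaling factors that are widely spread make the permanent of the original matrix smaller than that of the scaled one. But when the imbalance is below 1, they also force the scaled matrix to have bottlenecks, and each bottleneck raises its permanent above $w_n$. Under our hypotheses the gain covers the loss.

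Section 2 bounds the loss, and Section 3 bounds the gain. Section 4 proves Theorems 1.2 and 1.1(a), and Section 5 proves Theorem 1.1(b). The examples for Theorem 1.3 are in Section 6.

## 2 The Scaling.

Let $M$ have accuracy $\alpha\le1/n$. We transform it in three phases.

**Phase I: trimming.** The line sums of $M/(1-\alpha)$ lie in $[1,1+\beta]$, where $\beta=2\alpha/(1-\alpha)\le4/n$. Among matrices $0\le C\le M/(1-\alpha)$ with all line sums at least 1, choose one whose total $n+\rho$ is smallest.

Let $R$ and $K$ be the sets of rows and of columns of $C$ with sum above 1. By minimality, $C$ vanishes on $R\times K$. The rows in $R$ have total $|R|+\rho$, and all of it lies in the $n-|K|$ columns of sum 1. So if $\rho>0$, then $|R|+|K|\le n-1$. Therefore

$$\rho\le\beta\min(|R|,|K|)\le\frac{(n-1)\alpha}{1-\alpha}\le n\alpha. \tag{2.4}$$

If $\rho=0$, then $C$ is doubly stochastic. Theorem 1.1 then follows from the case $\alpha=0$, because increasing any entry of $J_n$ increases the permanent. So it suffices to prove that $\operatorname{per}(C)>w_n$ when $\rho>0$.

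**Phase II: normalizing the rows.** Let $r_i$ and $\tilde c_j$ be the line sums of $C$, and set $A_{ij}=C_{ij}/r_i$. The column sums $c_j$ of $A$ lie in $[1/(1+\beta),\tilde c_j]$. Hence

$$f=\sum_j(c_j-1)^+\le\rho,\qquad |c_j-1|\le 4/n. \tag{2.5}$$

Both $\prod r_i$ and $\prod\tilde c_j$ are at least $1+\rho$. By Jensen's inequality and $\tilde c_j\ge1$, we have $\ln c_j\ge\ln\tilde c_j-\sum_iC_{ij}\ln r_i$. Sum over $j$, and use $\sum_i(r_i-1)\ln r_i\le\rho\ln(1+\rho)$, to get

$$\prod_ir_i\prod_jc_j\ge(1+\rho)^{1-\rho}. \tag{2.6}$$

**Phase III: exact scaling.** For the rest of this section, $A$ is any positive row stochastic matrix with imbalance $f<1$. By Sinkhorn's theorem [19], there is a doubly stochastic $B$ with

$$A_{ij}=B_{ij}e^{y_j-u_i},\qquad e^{u_i}=\sum_jB_{ij}e^{y_j}. \tag{2.7}$$

Define the *loss* $L=\sum u_i-\sum y_j$ and the *gain* $\Gamma=\ln(\operatorname{per}(B)/w_n)\ge0$. Then

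$$\ln(\operatorname{per}(A)/w_n)=\Gamma-L. \tag{2.8}$$

Picture column $j$ as the point $y_j$ on the real line. A *gap* is an open interval between consecutive distinct values of $y$. Put

$$F(t)=\sum_{j:\,y_j>t}(c_j-1)\le f.$$

For $X\in\{A,B\}$ and $\phi\in\mathbb R^n$, let $\mathcal E_X(\phi)$ be the sum over $i$ of the variance of $\phi$ under row $i$ of $X$. For a set $W$ of columns, write

$$X_i(W)=\sum_{j\in W}X_{ij},\qquad V_X(W)=\mathcal E_X(1_W)=\sum_iX_i(W)(1-X_i(W)).$$

A function $\varphi$ on $\mathbb R$ is identified with the vector $(\varphi(y_j))_j$.

LEMMA 2.1. *Let $\varphi:\mathbb R\to[0,1]$ be continuous and piecewise linear. Then for $X\in\{A,B\}$,*

$$\mathcal E_X(\varphi)\le\int F(t)\big(|\varphi'(t)|+\varphi'(t)^2\big)\,dt. \tag{2.9}$$

*Proof.* Let $I_{ij}$ be the interval between $u_i$ and $y_j$. The difference $A_{ij}-B_{ij}$ has the sign of $y_j-u_i$, and $A$ and $B$ have the same row sums. So for almost every $t$,

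$$\sum_{(i,j):\,t\in I_{ij}}|A_{ij}-B_{ij}|=\sum_{i,j}(A_{ij}-B_{ij})(1_{y_j>t}-1_{u_i>t})=F(t).$$

If $I_{ij}$ has length $d>0$, then

$$X_{ij}\le\frac{|A_{ij}-B_{ij}|}{1-e^{-d}}\le|A_{ij}-B_{ij}|\,(1+1/d).$$

Also $(\varphi(y_j)-\varphi(u_i))^2$ is at most $\int_{I_{ij}}|\varphi'|$, and at most $d\int_{I_{ij}}\varphi'^2$. Substitute these into $\mathcal E_X(\varphi)\le\sum X_{ij}(\varphi(y_j)-\varphi(u_i))^2$. □

The next lemma divides the loss among the gaps. Summing it over all gaps recovers the bound of [11] for matrices.

LEMMA 2.2. *There is a function $g$ with $0\le g\le f$ such that $L=\int_{y_{\min}}^{y_{\max}}g$, and such that the following hold for every gap.*

*(i) The integral of $g$ over the gap is at most $\ln(1/(1-f))$.*

*(ii) If this integral exceeds 4, then the set $S$ of columns above the gap has $V_A(S)<1/10$ and $V_B(S)\le2$.*

*Proof.* Let

$$\Psi(t)=\sum_i\ln\sum_jB_{ij}e^{\min(y_j,t)}-\sum_j\min(y_j,t).$$

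Then $\Psi(y_{\min})=0$ and $\Psi(y_{\max})=L$. Take $g=\Psi'$. Inside a gap, $g(t)=\sum_ip_i(t)-|S|$, where

$$p_i(t)=\frac{B_i(S)e^t}{B_i(S)e^t+\sum_{j\notin S}B_{ij}e^{y_j}}.$$

Since $B_i(S)\le p_i(t)\le A_i(S)$, we get $0\le g(t)\le F(t)\le f$.

Let $Y+|S|$ be a sum of independent Bernoulli variables with means $p_i(t)$. Then $Y$ has mean $g$ and variance $\sum p_i(1-p_i)=g'$. As $Y$ is an integer, $\mathbb E Y^2\ge\mathbb EY$, which says $g\le g'/(1-g)$. So the integral of $g$ from the left end of the gap to $t$ is at most $\ln(1/(1-g(t)))$. This proves (i).

For (ii), let $t_0$ be the point where that integral reaches 3, so that $1-g(t_0)\le e^{-3}$. The remaining integral exceeds 1, so $[t_0,t_0+1]$ lies in the gap. There $g$ is nondecreasing and below 1. Hence at some $t$ in this interval,

$$\sum_ip_i(1-p_i)=g'(t)\le e^{-3},\qquad\sum_i(A_i(S)-p_i)\le1-g(t)\le e^{-3}.$$

The function $x(1-x)$ is 1-Lipschitz on $[0,1]$, so $V_A(S)\le2e^{-3}<1/10$. Lemma 2.1, applied to a ramp over $[t_0,t_0+1]$, gives $V_B(S)\le2$. □

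## 3 Refining van der Waerden's Theorem.

Schrijver's inequality [17] implies that $\operatorname{per}(B)\ge\prod(1-B_{ij})^{1-B_{ij}}$ for doubly stochastic $B$ [9]. This can be weaker than $w_n$, so we need a form that keeps both bounds. Gurvits [8] combined them for sparse columns, and a bound for matrices with one small cut appears in [5, Section 3]. The next lemma applies the same ideas to a partition of the columns.

In this section $B$ is positive and doubly stochastic. For a set $W$ of $k$ columns with $0<k<n$, put $\xi_i=B_i(W)$ and

$$\Pi(W)=\inf_{z>0}\ e_k(z)\prod_i(\xi_i/z_i)^{\xi_i}(1-\xi_i)^{1-\xi_i}, \tag{3.10}$$

where $e_k$ is the elementary symmetric polynomial.

LEMMA 3.1. *Partition the columns into nonempty sets $W_0,\ldots,W_m$ of sizes $k_0,\ldots,k_m$. Then*

$$\operatorname{per}(B)\ge w_{k_0}\prod_{a=1}^mw_{k_a}\Pi(W_a), \tag{3.11}$$

*and consequently*

$$\Gamma\ge\frac12\ln\frac{k_0}{n}+\frac12\sum_{a=1}^m\ln\frac{k_a}{9(1+V_B(W_a))}. \tag{3.12}$$

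The proof uses stable polynomials and is given in the appendix. Inequality (3.12) is suited to large sets. For single columns, define

$$\tau_j=\sum_iB_{ij}^2,\qquad s=\sum_j\tau_j,\qquad\delta^2=\max_j\tau_j-1/n.$$

Thus $\delta\le1$ is the largest Euclidean norm of a column of $B-J_n$. The first bound below is already in Lavi [15].

LEMMA 3.2. *We have $\Gamma\ge\delta^2/2$ and $\Gamma\ge(s-1-\ln s)/2$.*

*Proof.* Let $\vartheta(t)=\sum_{q\ge1}t^q/(q(q+1))$, so that $(1-t)\ln(1-t)=t\vartheta(t)-t$. This function is convex, with $\vartheta'\ge1/2$. The AM-GM and Jensen inequalities give

$$\ln\Pi(\{j\})\ge\sum_i(1-B_{ij})\ln(1-B_{ij})\ge\vartheta(\tau_j)-1.$$

Also $\ln(w_j/w_{j-1})=\vartheta(1/j)-1$ for $j\ge2$.

Order the columns so that $\tau_1\le\cdots\le\tau_n$. Apply (3.11) with $W_0=\{j:\tau_j\le1/j\}$, which is a nonempty initial segment, and with every other column in a set by itself. This yields

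$$\Gamma\ge\frac12\sum_j(\tau_j-1/j)^+.$$

The term $j=n$ gives the first bound. On the final segment $j>n/s$, the average of $\tau_j$ is at least $s/n$. So the sum is at least

$$\sum_j(s/n-1/j)^+\ge\int_{n/s}^n(s/n-1/x)\,dx=s-1-\ln s.\qquad\square$$

## 4 Prescribed Column Sums.

LEMMA 4.1. *Let $A$ be positive and row stochastic, with imbalance $f\le1/20$. Then*

$$\Gamma-L-\sum_j\ln c_j\ge\delta^2/400. \tag{4.13}$$

We first show that if the columns are spread out, then $s$ is large. Set $t_1=y_{\min}$. Let $t_{a+1}$ be the smallest $y_j$ with $y_j\ge t_a+2/5$, as long as one exists. This produces points $t_1<\cdots<t_m$, with spacings $\Delta_a=t_{a+1}-t_a\ge2/5$.

LEMMA 4.2. *We have $s\ge m-2f\sum_{a<m}(1+1/\Delta_a)$.*

*Proof.* Let $\varphi_a$ be 1 at $t_a$ and 0 at the other chosen points, linear between consecutive points, and constant outside $[t_1,t_m]$. Let $\Phi$ be the $n$ by $m$ matrix with columns $\varphi_a$. It contains an $m$ by $m$ identity matrix, so $\Phi^T\Phi\succeq I$.

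Put $P=B^TB$. Then $0\preceq P\preceq I$, $\operatorname{tr}P=s$, and $\mathcal E_B(\phi)=\phi^T(I-P)\phi$. If $Q$ is the orthogonal projection onto the range of $\Phi$, then

$$s\ge\operatorname{tr}(QP)=m-\operatorname{tr}\big((\Phi^T\Phi)^{-1}\Phi^T(I-P)\Phi\big)\ge m-\sum_a\mathcal E_B(\varphi_a).$$

Now apply Lemma 2.1. Exactly two of the functions vary on each interval $[t_a,t_{a+1}]$. □

*Proof of Lemma 4.1.* Since $\sum\ln c_j\le0$ and $\delta\le1$, we are done whenever $\Gamma-L\ge1/400$.

**Case I: $m\ge2$.** The interval $[t_a,t_{a+1}]$ consists of a stretch of length less than $2/5$, followed by one gap. By Lemma 2.2, its contribution $L_a$ to $L$ satisfies

$$L_a\le\min\{\Delta_a/20,\ .02+\ln(20/19)\}.$$

It follows that

$$L_a+(1+1/\Delta_a)/40\le.122.$$

To check this for $\Delta_a\in[2/5,1]$, use the first bound and convexity; the values at the endpoints are $.1075$ and $.1$. For $\Delta_a\ge1$, use the second bound.

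The stretch to the right of $t_m$ contributes at most $.02$. By Lemma 3.2 and the tangent line at $s=2$, we have $\Gamma\ge s/4-(\ln2)/2$. With Lemma 4.2 this gives

$$\Gamma-L\ge m/4-.347-.02-.122(m-1)\ge.011.$$

**Case II: $m=1$.** Now $y_{\max}-y_{\min}<2/5$, so $L\le.02$.

**Subcase IIa: $s\ge4/3$.** Lemma 3.2 gives $\Gamma\ge.0228$, so $\Gamma-L\ge.0028$.

**Subcase IIb: $s<4/3$.** Here the gain may be tiny, so the loss must be compared with $\delta^2$. Shift $y$ and $u$ together so that $y_{\min}=0$. Put

$$Z_i=e^{u_i},\qquad h_j=\Big(\sum_iB_{ij}/Z_i\Big)^{-1}.$$

All these numbers lie in $[1,3/2]$. Summing (2.7) over $i$ shows that $e^{y_j}=c_jh_j$. So, writing $B^{(j)}$ for column $j$ of $B$,

$$Z=Bh+\sum_j(c_j-1)h_jB^{(j)}. \tag{4.14}$$

Let $|v|_0$ be the Euclidean distance from $v$ to the constant vectors. Applying a $\lambda$-Lipschitz function to each coordinate multiplies $|v|_0$ by at most $\lambda$. Applying $B$ or $B^T$ multiplies it by at most $\sigma=\|B-J_n\|_{\rm op}$, and $\sigma^2\le\|B-J_n\|_F^2=s-1<1/3$.

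The function $1/x$ is 1-Lipschitz on $[1,3/2]$ and $(9/4)$-Lipschitz on $[2/3,1]$. Hence $|h|_0\le(9/4)\sigma|Z|_0$, and (4.14) gives

$$|Z|_0\le\tfrac94\sigma^2|Z|_0+\tfrac1{10}\cdot\tfrac32\,\delta\le\tfrac34|Z|_0+.15\,\delta.$$

Therefore $|Z|_0\le.6\,\delta$.

Let $\bar Z$ be the average of the $Z_i$. We use $\ln(\bar Z/h_j)\le\bar Z/h_j-1$ and $\sum1/h_j=\sum1/Z_i$, and then $t-1-\ln t\le(t-1)^2/(2\min(1,t))$. These give

$$L+\sum_j\ln c_j=\sum_i\ln Z_i-\sum_j\ln h_j\le\sum_i\Big(\frac{\bar Z}{Z_i}-1-\ln\frac{\bar Z}{Z_i}\Big)\le\frac{|Z|_0^2}{2}\le.18\,\delta^2.$$

Since $\Gamma\ge\delta^2/2$, inequality (4.13) follows. □

*Proof of Theorem 1.2.* For $t\in(0,1)$, the matrix $(1-t)A+t\,\vec1c^T/n$ is positive and has the same line sums as $A$. Apply (2.8) and Lemma 4.1 to it, and let $t\to0$. This proves (1.3).

If equality holds for $A$, then (4.13) forces $\delta\to0$, so the scaled matrices tend to $J_n$. By (2.7), the ratio of any two entries in the same column of the perturbed matrix then tends to 1. So all rows of $A$ are equal. □

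*Proof of Theorem 1.1(a).* By (2.4) and (2.5), $f\le\rho\le1/20$. For $\rho>0$, Theorem 1.2 and (2.6) give

$$\operatorname{per}(C)=\operatorname{per}(A)\prod_i r_i\ge(1+\rho)^{1-\rho}w_n>w_n.\qquad\square$$

## 5 Matrices With Small Entries.

When the entries are small, every bottleneck separates large sets of columns, and (3.12) gives a large gain for each. This allows imbalance close to 1. Set $\kappa_0=e^{-3400}$; no attempt is made to optimize it.

LEMMA 5.1. *Let $A$ be row stochastic, with imbalance $f<1$ and $|c_j-1|\le4/n$ for all $j$. If no entry exceeds $\kappa_0(1-f)^2$, then*

$$\operatorname{per}(A)\ge e^{-f/2}w_n. \tag{5.15}$$

Mixing $A$ with $J_n$ preserves the hypotheses, so we may assume that $A$ is positive. Write $\epsilon=\kappa_0(1-f)^2$ and $H=\ln(1/\epsilon)$. The rows sum to 1, so $1/n\le\epsilon$, and hence $c_j\ge1/2$.

LEMMA 5.2. *If $\phi\in\mathbb R^n$ has at most $1/(2\epsilon)$ nonzero coordinates, then $\mathcal E_A(\phi)\ge\|\phi\|_2^2/4$.*

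*Proof.* Each row of $A$ puts weight at most $1/2$ on the support of $\phi$. By Cauchy–Schwarz, $(\sum_jA_{ij}\phi_j)^2\le\frac12\sum_jA_{ij}\phi_j^2$. Hence $\mathcal E_A(\phi)\ge\frac12\sum_jc_j\phi_j^2$. □

Call a gap *tight* if it contributes more than 4 to $L$, and let $T$ be the number of tight gaps. Call a cell $[k,k+1)$, with $k\in\mathbb Z$, *occupied* if it contains some $y_j$. Let $N$ be the number of occupied cells. The part of $[y_{\min},y_{\max}]$ outside these cells lies in at most $N-1$ gaps. So Lemma 2.2 gives

$$L\le5N+T\ln\frac1{1-f}=5N+T(H/2-1700). \tag{5.16}$$

We bound the gain twice, once for each term.

LEMMA 5.3. *We have $\Gamma\ge T(H/2-3)$.*

*Proof.* The tight gaps divide the columns into $T+1$ nonempty groups. Each has the form $W=S\setminus S'$ with $S'\subset S$. Here each of $S$ and $S'$ is empty, or is everything, or is the set above a tight gap. The identity

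$$(a-b)(1-a+b)=a(1-a)+b(1-b)-2b(1-a)$$

shows that $V_X(W)\le V_X(S)+V_X(S')$. By Lemma 2.2(ii), $V_A(W)<1/5$ and $V_B(W)\le4$. Lemma 5.2 then forces $|W|>1/(2\epsilon)$.

Apply (3.12) with the largest group as $W_0$. Since $k_0/n\ge1/(T+1)\ge2^{-T}$, we get $\Gamma\ge(T/2)(H-\ln180)$. □

LEMMA 5.4. *If $y_{\max}-y_{\min}>1/2$, then $\Gamma\ge N(H/4-4)/84$.*

*Proof.* Call $\phi\in[0,1]^n$ a *bump* if $\mathcal E_B(\phi)\le9$ and $\|\phi\|_2^2\ge1/(144\epsilon)$. We first find $\max(2,\lfloor N/21\rfloor)$ bumps with disjoint supports.

Take 21 successive occupied cells, and let $I$ be the smallest interval containing the middle 17. Consider the function that is 1 on $I$ and falls linearly to 0 at distance 1 from $I$. It has squared norm at least 17, and Lemma 2.1 gives $\mathcal E_A\le4$. By Lemma 5.2, more than $1/(2\epsilon)$ columns lie within distance 1 of $I$.

Now take the function that is 1 within distance 1 of $I$ and falls linearly to 0 at distance 2. It is a bump, and it is supported in the span of the 21 cells. This yields $\lfloor N/21\rfloor$ disjoint bumps.

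There are also always two. Let $k$ be the number of columns with $y_j\ge y_{\max}-1/8$. For $t\ge y_{\max}-1/8$, we have $F(t)\le4k/n\le4k\epsilon$. So the ramp rising from 0 to 1 on $[y_{\max}-1/8,\,y_{\max}]$ has $\mathcal E_A\le36k\epsilon$. Its norm is at least 1, so Lemma 5.2 gives $k\ge1/(144\epsilon)$.

Therefore the ramp rising on $[y_{\max}-1/4,\,y_{\max}-1/8]$ is a bump. The same argument works at $y_{\min}$, using $F(t)=\sum_{y_j\le t}(1-c_j)$. The two supports are disjoint.

Next we turn each bump into a set, by the level set argument used for Cheeger's inequality [18]. Let $P=B^TB$ and $U_t=\{j:\phi_j^2>t\}$. Then $\int_0^1|U_t|\,dt=\|\phi\|_2^2$, and by Cauchy–Schwarz,

$$\int_0^1V_B(U_t)\,dt=\frac12\sum_{j,l}P_{jl}|\phi_j^2-\phi_l^2|\le\sqrt{2\mathcal E_B(\phi)}\,\|\phi\|_2\le\sqrt{18}\,\|\phi\|_2.$$

So some nonempty $W=U_t$ satisfies

$$\frac{1+V_B(W)}{|W|}\le\frac{1+\sqrt{18}\,\|\phi\|_2}{\|\phi\|_2^2}\le\frac6{\|\phi\|_2}\le72\sqrt\epsilon.$$

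Keep the smaller half of these disjoint sets, rounding down. Their number is $m\ge\max(1,\lfloor N/42\rfloor)\ge N/84$. The remaining columns form a set $W_0$ of size at least $n/2$. Now (3.12) gives $\Gamma\ge m(H/4-\ln36)$. □

*Proof of Lemma 5.1.* If $y_{\max}-y_{\min}\le1/2$, then $L\le f/2$ by Lemma 2.2, and (5.15) follows from (2.8). Otherwise we show that $L\le\Gamma$.

If $N\le336T$, then (5.16) and Lemma 5.3 give $L\le T(H/2-20)\le\Gamma$. If $N>336T$, then (5.16) gives $L\le NH/672$. Since $H\ge32$, Lemma 5.4 gives $\Gamma\ge N(H/336-1/21)\ge NH/672$. □

*Proof of Theorem 1.1(b).* Take $\kappa=\kappa_0/2$. Since $1-\alpha\ge1/2$ and $f\le\rho\le n\alpha<1$, the matrix $A$ of Phase II satisfies the hypotheses of Lemma 5.1. For $\rho>0$ this gives $\operatorname{per}(C)\ge(1+\rho)e^{-\rho/2}w_n>w_n$. □

## 6 Matrices for Which the Bound Fails.

Let $G$ be a nonnegative $k$ by $k$ matrix with all line sums at most 1. If its entries total $k-f$, say that $G$ has *deficiency* $f$. Call $G$ *light* if $\operatorname{per}(G)<e^{-k}$. A light matrix has positive deficiency. Define $\theta^*$ to be the infimum of the deficiencies of light matrices of all sizes.

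Below we use the fact that $w_ke^k/\sqrt k$ decreases from $e$ to $\sqrt{2\pi}$.

LEMMA 6.1. *If some light matrix has deficiency $f<\theta$, then $\limsup\mu_n(\theta/n)^{1/n}<1/e$.*

*Proof.* Let $G$ be such a matrix, of size $k$. For large $n$, set

$$a=\lceil fn/(2\theta)\rceil,\qquad m=\lfloor(n-2a)/k\rfloor,\qquad b=n-a-mk\ge a.$$

Place the blocks $J_a,G,\ldots,G,J_b$ along the diagonal, with $m$ copies of $G$.

For $G$, let $v$ and $v'$ be the vectors of amounts by which its row sums and its column sums fall short of 1. For $J_a$ put $v=(f/a)\vec1$, and for $J_b$ put $v'=(f/b)\vec1$. Immediately to the right of each diagonal block except the last, place the block $vv'^T/f$. Here $v$ belongs to that diagonal block and $v'$ to the next one. All other entries are 0.

Every line sum lies in $[1,1+2\theta/n]$, so multiplying by $1-\theta/n$ gives accuracy $\theta/n$. The matrix is block triangular, so its permanent is at most

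$$w_aw_b\operatorname{per}(G)^m\le e^2n\,e^{-n}\big(e^k\operatorname{per}(G)\big)^m.$$

Finally, $m$ grows linearly with $n$. □

*Proof of Theorem 1.3(a).* Lemma 6.1 handles $\theta>\theta^*$. Together with Theorem 1.1(a), it also shows that $\theta^*\ge1/20$.

For the upper bound on $\theta^*$, take $2\sqrt{e-2}/e<f\le2/3$. Then the equation $f^2=4z(1-2z)$ has a root $z\in[1/3,1/e)$. Let $G$ be the $k$ by $k$ tridiagonal matrix with $1-2z$ on the diagonal, $z+f/2$ above it, and $z-f/2$ below it. Add $z-f/2$ to the first and last diagonal entries.

The first column and the last row sum to $1-f$, and all other lines sum to 1. So $G$ has deficiency $f$. Before the two corner entries are changed, the permanents satisfy

$$P_k=(1-2z)P_{k-1}+(z^2-f^2/4)P_{k-2}.$$

The characteristic roots are $z$ and $1-3z$, and $|1-3z|<z$. Changing the corners multiplies the permanent by a bounded factor. Hence $\operatorname{per}(G)=O(z^k)$, and $G$ is light for large $k$.

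Now let $\theta<\theta^*$, and let $M$ have accuracy $\theta/n$. Apply Phases I and II, and divide each column of $A$ with $c_j>1$ by $c_j$. The result lies below $M/(1-\theta/n)$ and has deficiency $f\le\theta$. So it is not light, which is the claimed lower bound. □

*Proof of Theorem 1.3(b).* Put $k=\lfloor1/(30\eta^2)\rfloor$, so that $k\ge1/(60\eta^2)$. Let $G$ be $J_k$ with its first column multiplied by $2\eta$. Its deficiency is $1-2\eta$, and

$$e^k\operatorname{per}(G)\le2e\eta\sqrt k\le2e/\sqrt{30}<1.$$

Use the construction of Lemma 6.1 with $\theta=1-\eta$. For large $n$, all its entries are at most $1/k$. □

*Proof of Theorem 1.3(c).* Write $n=2a+1$ and $f=(n-1)\alpha/(1-\alpha)\le1$. Take

$$M=(1-\alpha)\begin{pmatrix}J_a&E\\0&D\end{pmatrix}.$$

The first column of $E$ is $(f/a)\vec1$, and its other columns are 0. Every row of $D$ equals $(1-f,\,1+f/a,\ldots,1+f/a)/(a+1)$.

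All line sums of $M$ are $1-\alpha$ or $1+\alpha$, and all entries are at most $1/a\le3/n$. Since $(1-\alpha)(1-f)=1-n\alpha$ and $(1+f/a)^a\le e$,

$$\operatorname{per}(M)\le e(1-n\alpha)w_aw_{a+1}\le5\sqrt n\,(1-n\alpha)w_n.\qquad\square$$

## 7 Conclusions.

The constant matrix minimizes the permanent throughout the range $\alpha\le1/(20n)$. In particular, the lower bound needed by the sampler of [13] is available at accuracy of order $1/n$, in place of $n^{-2}$.

For matrices with entries at most $m/n$, where $m\ge3$ is fixed, the threshold is located to second order. Inequality (1.2) holds when $1-n\alpha\ge\sqrt{m/(\kappa n)}$. For odd $n$, it can fail as soon as $1-n\alpha<1/(20\sqrt n)$.

For unrestricted matrices the threshold is determined only up to a constant factor. We have not found the value of $\theta^*$, nor shown that the exact bound (1.2) persists for $1/20<n\alpha<\theta^*$. We conjecture that it does when $n\alpha$ is fixed and $n$ is large, and that $\theta^*=2\sqrt{e-2}/e$.

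## References

[1] N. Anari and S. Oveis Gharan, *A generalization of permanent inequalities and applications in counting and optimization*, STOC 2017; arXiv:1702.02937.

[2] Y.-B. Choe, J. G. Oxley, A. D. Sokal, and D. G. Wagner, *Homogeneous multivariate polynomials with the half-plane property*, Adv. in Appl. Math., 32 (2004), pp. 88–187.

[3] J. N. Darroch, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist., 35 (1964), pp. 1317–1321.

[4] G. P. Egorychev, *The solution of van der Waerden's problem for permanents*, Adv. in Math., 42 (1981), pp. 299–305.

[5] *Extremal permanents of regular matrices, symmetric designs and girth*, preprint, arXiv:2612.45275.

[6] D. I. Falikman, *Proof of the van der Waerden conjecture on the permanent of a doubly stochastic matrix*, Mat. Zametki, 29 (1981), pp. 931–938.

[7] S. Friedland, C.-K. Li, and H. Schneider, *Additive decomposition of nonnegative matrices with applications to permanents and scaling*, Linear and Multilinear Algebra, 23 (1988), pp. 63–78.

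[8] L. Gurvits, *Van der Waerden/Schrijver-Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all*, Electron. J. Combin., 15 (2008), R66.

[9] L. Gurvits, *Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation*, arXiv:1106.2844.

[10] L. Gurvits, N. Klein, and J. Leake, *From trees to polynomials and back again: new capacity bounds with applications to TSP*, arXiv:2311.09072.

[11] L. Gurvits and J. Leake, *Capacity lower bounds via productization*, STOC 2021; arXiv:2007.08390.

[12] L. Gurvits and J. Leake, *Unique minimizers for permanents, mixed discriminants, and log-concave polynomials*, arXiv:2609.21083.

[13] M. Huber and J. Law, *Fast approximation of the permanent for very dense problems*, SODA 2008.

[14] T. C. Kwok, L. C. Lau, and A. Ramachandran, *Spectral analysis of matrix scaling and operator scaling*, arXiv:1904.03213.

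[15] Y. Lavi, *The Marcus-Minc transform inequality*, arXiv:2609.29262.

[16] N. Linial, A. Samorodnitsky, and A. Wigderson, *A deterministic strongly polynomial algorithm for matrix scaling and approximate permanents*, Combinatorica, 20 (2000), pp. 545–568.

[17] A. Schrijver, *Counting 1-factors in regular bipartite graphs*, J. Combin. Theory Ser. B, 72 (1998), pp. 122–135.

[18] A. Sinclair and M. Jerrum, *Approximate counting, uniform generation and rapidly mixing Markov chains*, Inform. and Comput., 82 (1989), pp. 93–133.

[19] R. Sinkhorn, *A relationship between arbitrary positive matrices and doubly stochastic matrices*, Ann. Math. Statist., 35 (1964), pp. 876–879.

## 8 Appendix

It remains to prove Lemma 3.1. A real polynomial is *stable* if it is identically zero, or has no zero with all variables in the open upper half plane. Linear polynomials with nonnegative coefficients are stable, and so is $e_k$. Stability is preserved by products, by differentiation, by setting a variable to 0, and by taking the multiaffine part [2].

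We write $z^\xi=\prod z_i^{\xi_i}$ and $x^W=\prod_{j\in W}x_j$. Two published inequalities are needed. In both, the polynomials are stable and have nonnegative coefficients.

* (Gurvits [8].) Let $p$ be homogeneous of degree $k$ in $k$ variables. If $p(x)\ge\lambda x_1\cdots x_k$ for all $x>0$, then the coefficient of $x_1\cdots x_k$ in $p$ is at least $\lambda w_k$.

* (Anari and Oveis Gharan [1, Theorem 1.1].) Let $p$ and $q$ be multiaffine in the same variables, with coefficients $p_S$ and $q_S$. For every vector $\xi$ with coordinates in $(0,1)$,

$$\sum_Sp_Sq_S\ge\xi^\xi(1-\xi)^{1-\xi}\,\inf_{z>0}\frac{p(z)}{z^\xi}\,\inf_{z>0}\frac{q(z)}{z^\xi}. \tag{8.17}$$

*Proof of (3.11).* For $0\le a\le m$, put $\xi_{ia}=B_i(W_a)$ and $b_{ia}(x)=\sum_{j\in W_a}B_{ij}x_j$. The columns of $B$ sum to 1, so the AM-GM inequality gives

$$\prod_i\big(b_{ia}(x)/\xi_{ia}\big)^{\xi_{ia}}\ge x^{W_a}\qquad(x>0). \tag{8.18}$$

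For $a\ge1$, introduce variables $z_{1a},\ldots,z_{na}$ and let

$$q_a=\sum_{|R|=k_a}\operatorname{per}(B[R,W_a])\prod_{i\in R}z_{ia}.$$

This is the multiaffine part of $\prod_{j\in W_a}\sum_iB_{ij}z_{ia}$, so it is stable.

For fixed $z>0$, the value of $q_a$ is the coefficient of $x^{W_a}$ in $e_{k_a}(z_{1a}b_{1a}(x),\ldots,z_{na}b_{na}(x))$. That polynomial is stable and homogeneous in $x$. By (3.10), (8.18) and Gurvits's inequality,

$$q_a\ge w_{k_a}\Pi(W_a)\prod_iz_{ia}^{\xi_{ia}}(1-\xi_{ia})^{-(1-\xi_{ia})}. \tag{8.19}$$

Let $p_0$ be the coefficient of $\prod_{j\notin W_0}x_j$ in $\prod_i\sum_jB_{ij}x_j$, viewed as a polynomial in the variables of $W_0$. It is stable and homogeneous of degree $k_0$, and its coefficient of $x^{W_0}$ is $\operatorname{per}(B)$.

Fix positive values for these variables, and set

$$p(z)=\prod_i\Big(b_{i0}(x)+\sum_{a\ge1}z_{ia}\Big),\qquad q=\prod_{a\ge1}q_a.$$

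Grouping terms by the set of rows assigned to each $W_a$ shows that $p_0(x)=\sum_Sp_Sq_S$. Let $\xi=(\xi_{ia})_{a\ge1}$. The AM-GM inequality and (8.18) give $p(z)\ge x^{W_0}z^\xi\xi^{-\xi}$. Substituting this and (8.19) into (8.17) yields

$$p_0(x)\ge x^{W_0}\prod_{a\ge1}w_{k_a}\Pi(W_a).$$

A final use of Gurvits's inequality proves (3.11). □

*Proof of (3.12).* As in [5], we estimate $\Pi(W)$ through the mode of a sum of Bernoulli variables. Write $V=V_B(W)$. The expression in (3.10) is unchanged when $z$ is multiplied by a positive scalar. So we may assume that the numbers $p_i=z_i/(1+z_i)$ sum to $k$.

Let $Y$ be a sum of independent Bernoulli variables with means $p_i$. The expression then equals $e^D\,\mathbb P(Y=k)$, where $D=\sum D_i$ and

$$D_i=\xi_i\ln\frac{\xi_i}{p_i}+(1-\xi_i)\ln\frac{1-\xi_i}{1-p_i}.$$

The mean of $Y$ is the integer $k$, so $k$ is a most probable value [3]. Adding an independent uniform variable on $[0,1]$ to $Y$ gives a density bounded by $\mathbb P(Y=k)$. A density bounded by $\lambda$ has variance at least $1/(12\lambda^2)$. Hence

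$$\mathbb P(Y=k)\ge(1+12\operatorname{Var}Y)^{-1/2}.$$

Relative entropy dominates squared Hellinger distance, so

$$D_i\ge(\sqrt{p_i}-\sqrt{\xi_i})^2+(\sqrt{1-p_i}-\sqrt{1-\xi_i})^2.$$

Thus $p_i\le2\xi_i+2D_i$ and $1-p_i\le2(1-\xi_i)+2D_i$. It follows that $p_i(1-p_i)\le4\xi_i(1-\xi_i)+2D_i$, and so

$$1+12\operatorname{Var}Y\le1+48V+24D\le49(1+V)(1+D).$$

Since $e^D\ge\sqrt{1+D}$, we obtain $\Pi(W)\ge1/(7\sqrt{1+V})$.

Finally, substitute this into (3.11), together with

$$w_k\ge\sqrt{2\pi k}\,e^{-k},\qquad w_{k_0}/w_n\ge e^{n-k_0}\sqrt{k_0/n}.$$

The powers of $e$ cancel, and $\sqrt{2\pi}/7>1/3$. This proves (3.12). □
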